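# Data Informativity for Controllability under Data Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under data perturbation, the set of systems consistent with noisy data can be nonconvex, and quadratic stabilization is then known to fail. This study asks what such data can still certify. We show that they can certify controllability, and we derive Hautus-type conditions that need no assumption on the signal-to-noise ratio. The conditions are necessary and sufficient for informativity that survives some enlargement of the noise bound, however small. For controllability certified by common quadratic forms, we give a linear matrix inequality (LMI) of size $2n$, where $n$ is the state dimension. It is always sufficient, and it is necessary for $n\le3$. For every $n$, it is necessary up to a factor $Cn$ in the noise amplitude, where $C$ is a universal constant. Some loss is unavoidable: with $n\ge8$ states and at least $n$ inputs, no LMI that is affine in the matrix describing the consistent systems is exact.

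## I. INTRODUCTION

Data are informative for a property if every system consistent with them has that property [3]. For noise bounded by a quadratic matrix inequality (QMI), informativity for quadratic stabilization is equivalent to an LMI under system noise [4], and under measurement noise with a large signal-to-noise ratio (SNR) [5]. Kaminaga and Sasahara [1] unified these settings through *data perturbation* and removed the SNR assumption. They later treated performance and output feedback [2]. In their model the admissible system set can be nonconvex. Their key lemma shows, however, that such a set never admits quadratic stabilization. This raises two questions. Is a nonconvex admissible set informative for anything? If so, can an LMI detect it?

Controllability is a natural candidate, because it does not require one gain for all systems. Exact tests are known for noise-free data [3], for unbounded noise in a subspace [6], and under structural priors [7]. Lyapunov-type tests under system noise are discussed in [8]. The model-based counterpart is the distance to uncontrollability, with complex [9] or real [10] perturbations. It has LMI and sum-of-squares lower bounds [11], [12], but we know of no bound on their conservatism that depends only on the dimension. The technical obstacle is that the Hautus test ranges over the whole complex plane, whereas the usual lossless multipliers handle a circle.

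In this paper, we answer both questions. We work with *robust* informativity, which must survive some enlargement of the noise bound. We consider plain controllability and *quadratic controllability*, in which all admissible systems share a quadratic certificate on each circle. The latter turns out to be block positivity on $\mathbb C^2\otimes\mathbb C^n$, the condition satisfied by entanglement witnesses in quantum information.

We make two contributions. First, we characterize both notions without convexity or SNR assumptions (Theorem 6). The conditions do not involve the input data, and nonconvex sets can satisfy them. Second, we analyze one LMI for quadratic controllability. Known results on positive maps show that it is exact for $n\le3$, and that no LMI is exact for $n\ge8$ with at least $n$ inputs (Theorems 9 and 12). Our main result is that, for every $n$, it loses at most a factor $Cn$ in the noise amplitude (Theorem 9). This bound is independent of the data, their conditioning, and the noise structure.

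Sec. II reviews data perturbation and block positivity. Sec. III formulates the problem, derives the exact conditions, and analyzes the LMI. Sec. IV concludes, and the Appendix contains the analytic estimate behind the factor $Cn$.

### Notation

The set of real symmetric $n\times n$ matrices is $\mathbb S^n$. We write $M^*$ for the conjugate transpose, $M^\dagger$ for the pseudo-inverse, and $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms. The generalized Schur complement is $M|M_{22}=M_{11}-M_{12}M_{22}^\dagger M_{21}$. A pair $(\xi,\eta)$ of vectors denotes their vertical concatenation. For $\lambda=x+iy$, we put $\partial=\frac12(\partial_x-i\partial_y)$ and $\bar\partial=\frac12(\partial_x+i\partial_y)$. Unmarked integrals are area integrals over $\mathbb C$.

## II. PRELIMINARIES

### A. Data Perturbation

Let $X_+,X_-\in\mathbb R^{n\times T}$ and $U_-\in\mathbb R^{m\times T}$ be the measured successor states, states, and inputs. Put $\mathbf X=[X_+^\top\ -X_-^\top\ -U_-^\top]^\top$. The noise model is given by $E\in\mathbb R^{(2n+m)\times p}$ and $\hat\Phi\in\mathbb S^{p+T}$. A system $(A,B)$ is admissible if some $\hat\Delta\in\mathbb R^{p\times T}$ satisfies

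$$[I\ A\ B](\mathbf X-E\hat\Delta)=0,\qquad [I\ \hat\Delta]\hat\Phi[I\ \hat\Delta]^\top\succeq0 .$$

The set $\Sigma$ of admissible systems contains the true system, so it is nonempty. Throughout the paper we make the assumption under which [1] is exact.

**Assumption 1.** We have $\hat\Phi_{22}\preceq0$, $\ker\hat\Phi_{22}\subseteq\ker\hat\Phi_{12}$, and $\hat\Phi|\hat\Phi_{22}\succeq0$. Moreover, $\hat\Phi_{22}\prec0$ or $\operatorname{im}[I_n\ 0]^\top\subseteq\operatorname{im}E$.

This covers system noise, where $E=[I_n\ 0]^\top$, and errors in variables (EIV), where $E=I$.

**Proposition 2** ([1, Theorem 9 and Lemma 12]). *Let $N=[E\ \mathbf X]\hat\Phi[E\ \mathbf X]^\top$. Then*

$$\Sigma=\{(A,B)\mid [I\ A\ B]N[I\ A\ B]^\top\succeq0\}.$$

*If there are $K$ and $P\succ0$ with $P-(A+BK)P(A+BK)^\top\succ0$ for all $(A,B)\in\Sigma$, then $\Sigma$ is convex.*

Completing the square gives

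$$N=\Theta-\mathbf D\mathbf D^\top,\qquad \Theta=E(\hat\Phi|\hat\Phi_{22})E^\top\succeq0, \tag{1}$$

where $\mathbf D=(\mathbf X+E\hat\Phi_{12}\hat\Phi_{22}^\dagger)(-\hat\Phi_{22})^{1/2}$. Dilating the noise set by a factor $\kappa$ about its center replaces $\Theta$ with $\kappa^2\Theta$. For the EIV energy bound $\hat\Delta\hat\Delta^\top\preceq\Theta$, we have $\mathbf D=\mathbf X$.

### B. Block Positivity

The set of *product vectors* is

$$\mathcal V_n=\{(\alpha\xi,\beta\xi)\mid \alpha,\beta\in\mathbb C,\ \xi\in\mathbb C^n\}\setminus\{0\}.$$

A Hermitian $2n\times2n$ matrix $G$ is *strictly block-positive* if $v^*Gv>0$ for all $v\in\mathcal V_n$. Equivalently,

$$G(\lambda):=[I\ \lambda I]\,G\,[I\ \lambda I]^*\succ0\quad\text{for all }\lambda\in\mathbb C,$$

and the lower right $n\times n$ block of $G$ is positive definite. The unit vectors in $\mathcal V_n$ form a compact set, so this property is open.

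The *partial transpose* exchanges the off-diagonal $n\times n$ blocks:

$$Q=\begin{bmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{bmatrix},\qquad Q^\Gamma=\begin{bmatrix}Q_{11}&Q_{21}\\Q_{12}&Q_{22}\end{bmatrix}.$$

It satisfies $\operatorname{tr}(\rho Q^\Gamma)=\operatorname{tr}(\rho^\Gamma Q)$. Let $\mathrm{Sep}_n$ be the closed convex cone generated by the matrices $vv^*$ with $v\in\mathcal V_n$. A *spectrahedral shadow* is a linear image of the solution set of an LMI.

**Proposition 3.**

(a) ([13], [14]) *If $n\le3$ and $v^*Gv\ge0$ on $\mathcal V_n$, then $G=R+Q^\Gamma$ for some Hermitian $R,Q\succeq0$.*

(b) ([15]) *There is a real $\rho\in\mathbb S^8$ with $\rho\succeq0$, $\rho^\Gamma\succeq0$, and $\rho\notin\mathrm{Sep}_4$.*

(c) ([16]) *The cone $\mathrm{Sep}_4$ is not a spectrahedral shadow.*

## III. MAIN RESULT

### A. Problem Formulation

For $\varepsilon>0$, let

$$\Sigma_\varepsilon=\{(A,B)\mid [I\ A\ B](N+\varepsilon I)[I\ A\ B]^\top\succeq0\}.$$

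By (1), this is the admissible set obtained when $\Theta$ is enlarged to $\Theta+\varepsilon I$. For $r\ge0$ and $P\in\mathbb S^n$, consider the condition

$$\xi^\top(r^2P-APA^\top)\xi>0\quad\text{for all }\xi\in\ker B^\top\setminus\{0\}. \tag{2}$$

If a complex $\xi\ne0$ satisfies $A^\top\xi=\lambda\xi$ and $B^\top\xi=0$, then (2) gives $(r^2-|\lambda|^2)\xi^*P\xi>0$. Thus (2) excludes uncontrollable eigenvalues of modulus $r$. For $r=1$ and $P\succ0$, it is the standard condition for the existence of a gain $K$ with $P-(A+BK)P(A+BK)^\top\succ0$.

**Definition 4.** The data are *robustly informative* for a property below if there is an $\varepsilon>0$ for which the corresponding statement holds.

- *Controllability:* every system in $\Sigma_\varepsilon$ is controllable.
- *Quadratic controllability:* for each $r\ge0$, some $P\in\mathbb S^n$ satisfies (2) for all systems in $\Sigma_\varepsilon$.
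- *Quadratic stabilizability:* some $P\succ0$ satisfies (2) with $r=1$ for all systems in $\Sigma_\varepsilon$.

In the last notion, unlike in Proposition 2, the gain may depend on the system.

**Remark 5.** The margin $\varepsilon$ only affects boundary cases. Suppose that the trailing $(n+m)\times(n+m)$ block of $N$ is negative definite, as in [5]. Then the margin is automatic. Indeed, the sets $\Sigma_\varepsilon$ are compact for small $\varepsilon$ and decrease to $\Sigma$. Controllability is an open property, (2) is open in $(A,B,r)$, and $P=I$ works for all large $r$.

Suppose instead that $\Theta\succ0$, with no assumption on the SNR. Then informativity without a margin under the bound $t\Theta$ implies robust informativity under $t'\Theta$ for every $t'<t$. Along this family, the two notions can therefore differ at only one noise level.

### B. Hautus-Type Characterization

Let $G\in\mathbb S^{2n}$ be the leading $2n\times2n$ block of $-N$. By (1),

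$$G=\mathbf D_x\mathbf D_x^\top-\Theta_x, \tag{3}$$

where $\mathbf D_x$ consists of the first $2n$ rows of $\mathbf D$, and $\Theta_x$ is the leading $2n\times2n$ block of $\Theta$. The matrix $G$ does not depend on $U_-$.

**Theorem 6.** *Let Assumption 1 hold. The data are robustly informative*

(a) *for controllability if and only if $v^*Gv+|v^\top Gv|>0$ for all $v\in\mathcal V_n$;*

(b) *for quadratic controllability if and only if $G$ is strictly block-positive;*

(c) *for quadratic stabilizability if and only if $G+\operatorname{diag}(P,-P)\succ0$ for some $P\succ0$.*

For noise-free data, $G\succeq0$ and so $|v^\top Gv|\le v^*Gv$. Then (a) and (b) both reduce to the rank test of [3], together with full row rank of $X_-$. Inequalities of the type in (a) also underlie real perturbation values [17]. Under system noise, the LMI in (c) is known [4], [18]. We include it because it remains exact on nonconvex sets.

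The proof needs to extend a few prescribed rows to an admissible system. The next lemma does this without convexity.

**Lemma 7.** *Let $\varepsilon>0$ and $G_\varepsilon=G-\varepsilon I$. Let $W=[W_1^\top\ W_2^\top]^\top$, where $W_1,W_2\in\mathbb R^{n\times k}$ and $W_1$ has full column rank. If $W^\top G_\varepsilon W\pr0$ holds with $\prec$, that is, if $W^\top G_\varepsilon W$ is negative definite, then some $(A,B)\in\Sigma_\varepsilon$ satisfies $A^\top W_1=W_2$ and $B^\top W_1=0$.*

*Proof.* Put $N_\varepsilon=N+\varepsilon I$ and $\tilde W=[W^\top\ 0]^\top$. Then $\tilde W^\top N_\varepsilon\tilde W\succ0$. The true system satisfies the QMI for $N_\varepsilon$ strictly, so $N_\varepsilon$ has at least $n$ positive eigenvalues. Its restriction to the $N_\varepsilon$-orthogonal complement of $\operatorname{im}\tilde W$ therefore has at least $n-k$ positive eigenvalues. Hence there is a matrix $V$ with $n-k$ columns such that

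$$[\tilde W\ V]^\top N_\varepsilon[\tilde W\ V]\succ0 .$$

This inequality is open in $V$. After a small change of $V$, the top $n\times n$ block $Z$ of $[\tilde W\ V]$ is invertible. The system defined by $[I\ A\ B]^\top=[\tilde W\ V]Z^{-1}$ has the required properties. ∎

*Proof of Theorem 6.* If $(A,B)\in\Sigma_\varepsilon$ and $\xi\in\ker B^\top$, the QMI gives

$$w^\top G_\varepsilon w\le0\quad\text{for }w=(\xi,A^\top\xi). \tag{4}$$

First, we prove (a). For $v=a+ib$, the eigenvalues of $[a\ b]^\top G[a\ b]$ are $\frac12(v^*Gv\pm|v^\top Gv|)$. Thus the inequality in (a) fails at $v$ exactly when $G$ is negative semidefinite on $\operatorname{span}\{a,b\}$.

Suppose that the inequality holds on $\mathcal V_n$. By compactness, it holds with $G_\varepsilon$ in place of $G$ for some $\varepsilon>0$. If $(A,B)\in\Sigma_\varepsilon$ were uncontrollable, some complex $\xi\neq0$ would satisfy $A^\top\xi=\lambda\xi$ and $B^\top\xi=0$. By (4), the inequality for $G_\varepsilon$ would fail at $(\xi,\lambda\xi)$, a contradiction.

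Conversely, suppose that the inequality fails at $v=a+ib$, and take any $\varepsilon>0$. Then $G_\varepsilon$ is negative definite on $\operatorname{span}\{a,b\}$. There are two cases.

- The span contains a real product vector $(\alpha\xi,\beta\xi)$. After a small perturbation of this vector we have $\alpha\ne0$, and we apply Lemma 7 with $k=1$.
- The span contains no real product vector. Then $v=(\xi,\lambda\xi)$ with $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ linearly independent, and we apply Lemma 7 to $W=[a\ b]$.

In both cases, $\Sigma_\varepsilon$ contains a system that fails the Hautus test.

Next, we prove sufficiency in (b) and (c). Put $M_r(P)=\operatorname{diag}(r^2P,-P)$. By (4), the inequality $G_\varepsilon+M_r(P)\succ0$ implies (2) on $\Sigma_\varepsilon$. This settles (c). For (b), choose $\varepsilon$ so that $G_\varepsilon$ is strictly block-positive. For $r>0$, Proposition 13(a) provides the required $P$. For $r=0$, the upper left block of $G_\varepsilon$ is positive definite, so $P=-tI$ works for large $t$.

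Finally, we prove necessity in (b) and (c). Suppose that (2) holds on $\Sigma_\varepsilon$ for some $r>0$ and $P$. We claim that

$$G_\varepsilon+\tau M_r(P)\succeq0\quad\text{for some }\tau\ge0. \tag{5}$$

If $G_\varepsilon\succeq0$, take $\tau=0$. Otherwise, consider the vectors $w=(\xi,\eta)$ with $\xi\ne0$ and $w^\top G_\varepsilon w<0$. They form a nonempty dense subset of $\{w\mid w^\top G_\varepsilon w\le0\}$. By Lemma 7 and (2), they satisfy $w^\top M_r(P)w>0$. In particular, $P\neq0$. Proposition 13(b) gives $M_r(P)+\alpha G_\varepsilon\succeq0$ for some $\alpha\ge0$. Since $M_r(P)$ is indefinite, we have $\alpha>0$, and (5) follows.

In (c), (5) gives $G+M_1(\tau P)\succeq\varepsilon I$. Increasing $\tau$ slightly yields the stated LMI. In (b), the form $M_r(P)$ vanishes at $v=(\xi,\lambda\xi)$ when $|\lambda|=r$. Hence $v^*Gv\ge\varepsilon\|v\|^2$ for all such $v$ and all $r>0$. By continuity, this holds on all of $\mathcal V_n$. ∎

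**Remark 8.** Lemma 7 and its proof also hold over $\mathbb C$. Applying it with $k=1$ shows that the condition in (b) holds if and only if, for some $\varepsilon>0$, every *complex* pair with $[I\ A\ B](N+\varepsilon I)[I\ A\ B]^*\succeq0$ is controllable. Thus (a) and (b) are the data-driven counterparts of the real and complex distances to uncontrollability.

### C. LMI Condition for Controllability

We now replace the search over $\mathcal V_n$ by the following LMI in $Q\in\mathbb S^{2n}$:

$$Q\succeq0,\qquad G-Q^\Gamma\succ0. \tag{6}$$

It writes $G(\lambda)$ as a sum of squares of the lowest degree, in the spirit of [12]. The variable $Q$ is essential when $m<n$. In that case (4), with $\varepsilon=0$ and the true system, rules out $G\succ0$.

**Theorem 9.** *There is a universal constant $C$ such that the following statements hold under Assumption 1.*

(a) *If (6) is feasible, the data are robustly informative for quadratic controllability. In particular, every system in $\Sigma$ is controllable.*

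(b) *If $n\le3$, feasibility of (6) is equivalent to robust informativity for quadratic controllability.*

(c) *For every $n$, if the data are robustly informative for quadratic controllability with $\Theta$ replaced by $(Cn)^2\Theta$, then (6) is feasible for the original $\Theta$.*

In particular, (6) is exact for noise-free data in every dimension. In the language of Sec. II-B, that qualitative case follows from [19]. Part (c) rests on the following quantitative inequality.

**Lemma 10.** *There is a universal constant $C\geq1$ with the following property. Let $\mathbf F$ and $\mathbf Y$ be complex matrices with $2n$ rows such that $\mathbf F\mathbf F^*-\mathbf Y\mathbf Y^*$ is strictly block-positive. Then every Hermitian $\rho$ with $\rho\succeq0$ and $\rho^\Gamma\succeq0$ satisfies*

$$\operatorname{tr}(\rho\mathbf Y\mathbf Y^*)\le(Cn)^2\operatorname{tr}(\rho\mathbf F\mathbf F^*).$$

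The proof divides the noise pencil by the data pencil and integrates the second $\bar\partial$-derivative of the quotient. This use of two derivatives adapts a device from Putinar's work on hyponormal operators [20].

*Proof.* First, we construct the quotient. Split $\mathbf F$ into its upper and lower $n$-row blocks $F_0,F_1$, and split $\mathbf Y$ likewise. Define the following functions of $\lambda\in\mathbb C$:

$$F=F_0+\lambda F_1,\qquad Y=Y_0+\lambda Y_1,\qquad H=FF^* .$$

Strict block positivity gives $H\succ YY^*$ and $F_1F_1^*\succ Y_1Y_1^*$. Put

$$c=F^*H^{-1}Y,\qquad \mathcal P=F^*H^{-1}F .$$

Then $Fc=Y$ and $c^*c=Y^*H^{-1}Y\preceq I$.

Dividing both $F$ and $Y$ by $\lambda$ does not change $c$. Since $F_1$ has full row rank, $c$ is a smooth function of $1/\lambda$ near infinity. Hence it has a limit $c_\infty$ with $\|c_\infty\|\le1$, and $\bar\partial c=O(|\lambda|^{-2})$.

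Differentiating, and using (12) in the Appendix, gives

$$\bar\partial c=(I-\mathcal P)F_1^*H^{-1}Y=(\bar\partial\mathcal P)c .$$

Since $(\bar\partial\mathcal P)^2=0$, we obtain $\bar\partial^2c=(\bar\partial^2\mathcal P)c$. Lemma 15 now yields

$$\int\|\bar\partial^2c\|\le16C_0n, \tag{7}$$

where $C_0$ is the universal constant in Proposition 14.

Second, we use the assumptions on $\rho$. Factor

$$\rho=[L_0\ L_1]^*[L_0\ L_1],\qquad \rho^\Gamma=[L_0'\ L_1']^*[L_0'\ L_1'] .$$

Comparing blocks gives $L_j'^*L_j'=L_j^*L_j$ for $j=0,1$, and $L_0'^*L_1'=L_1^*L_0$. Therefore, for every matrix $Z$ with $n$ rows,

$$\|L_0'Z\|_F=\|L_0Z\|_F,\qquad \|(L_1'-\bar\lambda L_0')Z\|_F=\|(L_1-\lambda L_0)Z\|_F. \tag{8}$$

Define the constant matrices

$$\Psi=L_0F_0+L_1F_1,\qquad \Omega=L_0Y_0+L_1Y_1 .$$

The assertion of the lemma is that $\|\Omega\|_F\le Cn\|\Psi\|_F$.

Let $f=Y_1-F_1c$. The equation $Fc=Y$ says that $\lambda f=F_0c-Y_0$. Consequently,

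$$\Omega-\Psi c=(L_1-\lambda L_0)f. \tag{9}$$

As $\lambda\to\infty$, the product $\lambda f$ tends to $f_\infty:=F_0c_\infty-Y_0$. Taking this limit in (9) gives

$$\Omega=\Psi c_\infty-L_0f_\infty. \tag{10}$$

The factor $L_1-\lambda L_0$ is holomorphic. Applying $\bar\partial^j$ to (9) and using (8), we get

$$\|(L_1'-\bar\lambda L_0')\bar\partial^jf\|_F=\|\Psi\bar\partial^jc\|_F,\qquad j=1,2. \tag{11}$$

Finally, we bound $L_0f_\infty$. Define

$$g=(L_1'-\bar\lambda L_0')\bar\partial f+L_0'f .$$

When $g$ is differentiated, the two terms containing $L_0'\bar\partial f$ cancel, so

$$\bar\partial g=(L_1'-\bar\lambda L_0')\bar\partial^2f .$$

By (11) with $j=1$, the first term of $g$ is $O(|\lambda|^{-2})$. Thus $\lambda g\to L_0'f_\infty$, and Stokes' theorem gives

$$\int_{|\lambda|<R}\bar\partial g=\frac1{2i}\oint_{|\lambda|=R}g\,d\lambda\ \longrightarrow\ \pi L_0'f_\infty\qquad(R\to\infty).$$

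Combining this limit with (8), (11) for $j=2$, and (7), we obtain

$$\|L_0f_\infty\|_F\le\frac1\pi\int\|\Psi\bar\partial^2c\|_F\le\frac{16C_0n}{\pi}\|\Psi\|_F .$$

By (10), the lemma holds with $C=1+16C_0/\pi$. ∎

*Proof of Theorem 9.* For (a), let $v=(\alpha\xi,\beta\xi)$ and $\tilde v=(\bar\alpha\xi,\bar\beta\xi)$. Then $v^*Q^\Gamma v=\tilde v^*Q\tilde v\ge0$. Hence (6) implies strict block positivity, and Theorem 6 applies.

For (b), Theorem 6 shows that $G-\varepsilon I$ is strictly block-positive for some $\varepsilon>0$. Proposition 3(a) gives $G-\varepsilon I=R+Q^\Gamma$ with Hermitian $R,Q\succeq0$. Taking entrywise real parts yields a solution of (6).

For (c), put $\kappa=Cn$. By Theorem 6 and (3), the matrix $\mathbf D_x\mathbf D_x^\top-(\kappa^2\Theta_x+\varepsilon I)$ is strictly block-positive for some $\varepsilon>0$. Suppose that (6) is infeasible. Then $G$ lies outside the open convex cone $\{R+Q^\Gamma\mid R\succ0,\ Q\succeq0\}$. Separation gives a nonzero $\rho$ with

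$$\rho\succeq0,\qquad\rho^\Gamma\succeq0,\qquad\operatorname{tr}(\rho G)\le0 .$$

Apply Lemma 10 with $\mathbf F=\mathbf D_x$ and $\mathbf Y\mathbf Y^*=\kappa^2\Theta_x+\varepsilon I$. This gives $\kappa^2\operatorname{tr}(\rho G)\ge\varepsilon\operatorname{tr}\rho>0$, a contradiction. ∎

**Remark 11.** Theorem 9 also has a model-based consequence. Given a real pair $(A,B)$, take $X_+=[A\ B]$, $X_-=[I\ 0]$, and $U_-=[0\ I]$, with system noise of spectral norm at most $\delta$. Then $G$ is strictly block-positive exactly when

$$\delta<d:=\min_{\lambda\in\mathbb C}\sigma_{\min}([A-\lambda I\ \ B]).$$

Here $d$ is the distance to uncontrollability [9]. Since (6) is affine in $\delta^2$, one semidefinite program returns a value in $[d/(Cn),\,d]$ for every controllable pair, however small $d$ is.

We illustrate the results on a nonconvex set. Let $n=2$ and $m=1$. Consider the measured trajectory $0,e_1,e_2,0$ with measured input zero:

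$$X_-=[0\ e_1\ e_2],\qquad X_+=[e_1\ e_2\ 0],\qquad U_-=0 .$$

Take the EIV energy bound $\Theta=\theta I$ with $\theta>0$. The systems $(e_2e_1^\top,\pm be_1)$ are admissible for every $b\ge\theta^{-1/2}$. Thus the data determine neither the sign nor the size of the input matrix. For $w=(\xi_1,\xi_2,\eta_1,\eta_2)$, we have

$$w^\top Gw=\xi_1^2+(\xi_2-\eta_1)^2+\eta_2^2-\theta\|w\|^2 .$$

Choose $Q$ so that $w^\top Qw=\frac12(\xi_1-\eta_2)^2$. Then

$$w^\top(G-Q^\Gamma)w=\left(\tfrac12-\theta\right)\|w\|^2+\tfrac12(\xi_2-\eta_1)^2 .$$

Hence (6) is feasible for $\theta<1/2$. The product vector $(1,1,1,1)$ shows that this threshold is exact for both robust notions of controllability.

For $\theta<1/2$, the uncontrollable midpoint $(e_2e_1^\top,0)$ is not admissible. So $\Sigma$ is nonconvex, and Proposition 2 rules out quadratic stabilization. Nevertheless, for $\theta=1/4$ the condition in Theorem 6(c) holds with $P=\operatorname{diag}(0.05,0.7)$. All admissible systems can then be stabilized with a common Lyapunov function, provided that the gain may depend on the system.

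### D. Limits of LMI Conditions

We finally ask whether a different LMI could remove the loss. Fix $n$ and $m$. By an *exact LMI* for a property, we mean a finite system of strict or nonstrict LMIs that is

- jointly affine in $N$ and the decision variables, and
- feasible exactly when the data are robustly informative for that property, for all data and noise models satisfying Assumption 1.

The stabilization LMI of [1] has this affine form.

**Theorem 12.** *Let $m\ge n$.*

(a) *For $n\ge4$, (6) is not an exact LMI for quadratic controllability.*

(b) *For $n\ge8$, there is no exact LMI for quadratic controllability.*

(c) *For $n\ge2$, there is no exact LMI for controllability.*

*Proof.* Every $G\in\mathbb S^{2n}$ occurs in the model. Indeed, put $N=\operatorname{diag}(-G,I_m)$ and write $N=\Theta-\mathbf X\mathbf X^\top$ with $\Theta\succ0$. This is an EIV model in which $(0,t[I_n\ 0])$ is admissible for large $t$. To pass from a smaller state dimension to $n$, we pad the two diagonal blocks of $G$ with identities and the other two with zeros.

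For (a), take $\rho$ from Proposition 3(b). Separation from $\mathrm{Sep}_4$ gives a Hermitian $G_0$ that is nonnegative on $\mathcal V_4$ and satisfies $\operatorname{tr}(\rho G_0)<0$. Since $\rho$ is real and $\mathcal V_4$ is closed under conjugation, $\operatorname{Re}G_0$ has the same properties. For small $\varepsilon>0$, the matrix $G=\operatorname{Re}G_0+\varepsilon I$ is strictly block-positive and satisfies $\operatorname{tr}(\rho G)<0$. However, (6) would imply $\operatorname{tr}(\rho G)>\operatorname{tr}(\rho^\Gamma Q)\ge0$. For $n>4$, pad $\rho$ with zeros.

For (b), let $G_0$ be a Hermitian $8\times8$ matrix. Replace each of its four $4\times4$ blocks $Z$ by

$$\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix}$$

to obtain $G\in\mathbb S^{16}$. One fixed unitary similarity transforms every such block into $\operatorname{diag}(Z,\bar Z)$. Hence $G$ is strictly block-positive if and only if $G_0$ is.

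An exact LMI would therefore make the set of strictly block-positive $G_0$ a spectrahedral shadow. Strict inequalities cause no difficulty, because $M\succ0$ holds exactly when $\left[\begin{smallmatrix}M&I\\I&Z\end{smallmatrix}\right]\succeq0$ for some $Z$. The dual cone of a spectrahedral shadow is again a spectrahedral shadow [21]. Here that dual cone is $\mathrm{Sep}_4$, contradicting Proposition 3(c).

For (c), let $n=2$ and define

$$s_1=\xi_1+\eta_2,\quad s_2=\xi_2-\eta_1,\quad s_3=\xi_1-\eta_2,\quad s_4=\xi_2+\eta_1 .$$

Real product vectors satisfy $s_1^2+s_2^2=s_3^2+s_4^2$. The forms

$$-2s_1^2+s_2^2+3s_3^2+3s_4^2,\qquad s_1^2-2s_2^2+3s_3^2+3s_4^2$$

are therefore positive on real product vectors. Each has only one nonpositive eigenvalue, so neither is negative semidefinite on a plane. Thus both satisfy the condition in Theorem 6(a).

Their average is negative definite on the plane $s_3=s_4=0$. This plane is spanned by the real and imaginary parts of the product vector $(1,-i,i,1)$, so the average violates the condition. Padding preserves these facts. The set of robustly informative $G$ is thus nonconvex, which excludes an exact LMI. ∎

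## IV. CONCLUSION AND FUTURE WORK

We have shown that the nonconvex admissible sets produced by data perturbation can be informative for controllability. We have characterized robust informativity through the state block of the data. For quadratic controllability, one LMI is exact for $n\le3$ and loses at most a factor $Cn$ in the noise amplitude in general.

We have not computed $C$, and we do not know whether the loss must grow with $n$. It also remains open whether another LMI is exact for quadratic controllability when $4\le n\le7$, or when $n\ge4$ and $m<n$.

## Appendix

We first state the standard results used above.

**Proposition 13.**

(a) (KYP lemma [22], applied to a pure delay) *Let $G\in\mathbb S^{2n}$ and $r>0$. If $G(\lambda)\succ0$ for all $|\lambda|=r$, then $G+\operatorname{diag}(r^2P,-P)\succ0$ for some $P\in\mathbb S^n$.*

(b) (S-lemma [23]) *Let $G$ and $M$ be real symmetric, and let $G$ have a negative eigenvalue. If $w^\top Gw\le0$ implies $w^\top Mw\ge0$, then $M+\alpha G\succeq0$ for some $\alpha\ge0$.*

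**Proposition 14** ([24, Theorem II.1], [25]). *There is a universal constant $C_0$ with the following property. Let $h$ and finitely many $f_j,g_j$ be smooth complex-valued functions on $\mathbb C$, with $h,\nabla h,\nabla f_j,\nabla g_j\in L^2$. If*

$$\partial h=\sum_j(\bar\partial f_j\,\partial g_j-\partial f_j\,\bar\partial g_j),$$

*then*

$$\int|\bar\partial h|\le C_0\sum_j\|\nabla f_j\|_{L^2}\|\nabla g_j\|_{L^2}.$$

Each summand is $-i/2$ times a Jacobian. By [24], its norm in the Hardy space $\mathcal H^1(\mathbb R^2)$ is at most a constant times $\|\nabla f_j\|_{L^2}\|\nabla g_j\|_{L^2}$. The conjugate Beurling transform sends $\partial h$ to $\bar\partial h$, and it is bounded from $\mathcal H^1$ to $L^1$ by [25].

The last lemma applies this estimate to a projection. Identities such as (12) are standard in the corona problem [26]. The use of Jacobian structure follows the regularity theory of harmonic maps [27].

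**Lemma 15.** *Let $F=F_0+\lambda F_1$ have full row rank $n$ for all $\lambda\in\mathbb C$, and let $F_1$ have full row rank. Put $H=FF^*$ and $\mathcal P=F^*H^{-1}F$. Then*

$$\bar\partial\mathcal P=(I-\mathcal P)F_1^*H^{-1}F,\qquad(\bar\partial\mathcal P)^2=0, \tag{12}$$

*and $\int\|\bar\partial^2\mathcal P\|\le16C_0n$.*

*Proof.* The first identity follows from $\bar\partial F=0$, $\bar\partial F^*=F_1^*$, and $\bar\partial H=FF_1^*$. The second follows from $F(I-\mathcal P)=0$. Moreover, $\mathcal P$ is smooth in $1/\lambda$ near infinity. Its derivatives of order $j=1,2$ are therefore $O(|\lambda|^{-j-1})$ and belong to $L^2$.

We first compute the energy of $\mathcal P$. By (12),

$$\|\bar\partial\mathcal P\|_F^2=\operatorname{tr}\big(H^{-1}F_1(I-\mathcal P)F_1^*\big)=\partial\bar\partial\log\det H .$$

The function $\log\det H-2n\log|\lambda|$ is smooth in $1/\lambda$ near infinity. Green's formula thus gives $\int\|\bar\partial\mathcal P\|_F^2=\pi n$. Since $\partial\mathcal P=(\bar\partial\mathcal P)^*$, we obtain

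$$\int\big(\|\partial_x\mathcal P\|_F^2+\|\partial_y\mathcal P\|_F^2\big)=4\pi n. \tag{13}$$

Next, (12) and its adjoint give $\mathcal P\,\bar\partial\mathcal P=0$ and $(I-\mathcal P)\partial\mathcal P=0$. Apply $\partial$ to the first equation and $\bar\partial$ to the second, and add the results. This yields

$$\partial\bar\partial\mathcal P=\bar\partial\mathcal P\,\partial\mathcal P-\partial\mathcal P\,\bar\partial\mathcal P .$$

For constant vectors $a$ and $b$, we may therefore apply Proposition 14 with $h=a^*(\bar\partial\mathcal P)b$, $f_j=(a^*\mathcal P)_j$, and $g_j=(\mathcal Pb)_j$. With the Cauchy–Schwarz inequality, this gives

$$\int|a^*(\bar\partial^2\mathcal P)b|\le C_0\|\nabla(\mathcal Pa)\|_{L^2}\|\nabla(\mathcal Pb)\|_{L^2}. \tag{14}$$

Finally, let $a$ and $b$ be independent standard complex Gaussian vectors. By (13), the expectation of the right-hand side of (14) is at most $4\pi C_0n$. For every matrix $M$,

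$$\mathbb E|a^*Mb|=\frac{\sqrt\pi}{2}\,\mathbb E\|Mb\|\ge\frac\pi4\|M\|,$$

where the inequality follows by projecting $Mb$ onto a leading left singular vector of $M$. Taking expectations in (14) proves the bound. ∎
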